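# Where Does Adaptive Low-Rank Gradient Descent End Up?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Adaptive Low-Rank Gradient Descent (AdaLRGD) minimizes a function over a growing sequence of subspaces. An objective of rank $R<d$ has many minimizers, and gradient descent returns the one nearest to its initialization. We ask which one AdaLRGD returns when its basis is at least partly random. We show that the method keeps a permanent record of the time it spends at ranks close to $R$, and we give matching bounds on the resulting drift for arbitrary rank schedules. Growing the rank linearly over $T$ iterations inflates the squared distance traveled by a factor of order $T^{1/3}$. No deterministic schedule does better when $R$ is unknown, and doubling can reach $T^{1/2}$. In contrast, doubling with a random offset keeps the drift bounded with high probability. For Gaussian least squares, we express the limiting error of every schedule through a last-in-first-out queue and identify the constant in the cube-root law.**

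## I. Introduction

Many objectives in machine learning vary mainly along a few directions. The AdaLRGD method, introduced in [2] and analyzed by Jadbabaie, Makur, and Reisizadeh [1], exploits this by taking gradient steps in a small subspace that it enlarges over time. Each stage begins where the previous one stopped. The analysis in [1] bounds the number of directional derivatives needed to reach a given function value on a strongly convex objective.

Function values say little about the directions along which the objective is flat. For instance, the regression experiment in [1] has rank $10$ in dimension $100$, so its minimizers fill an affine space of dimension $90$. Gradient descent (GD) never moves along this space. AdaLRGD does, unless its basis is aligned with the objective. Our aim is to determine how far it moves.

**Problem setup.** Let $f(\theta)=g(A\theta)$, where $A\in\mathbb R^{R\times d}$ has orthonormal rows and $d\ge 4R$. The function $g$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. Let $\theta^\dagger\neq\theta_0$ be the minimizer nearest to the initialization $\theta_0$, which is the limit of GD. We define the *drift* of an iterate $\theta_t$ by

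$$\mathcal D_t:=\frac Rd\cdot\frac{\|\theta_t-\theta_0\|^2}{\|\theta^\dagger-\theta_0\|^2},\qquad \mathcal D:=\lim_{t\to\infty}\mathcal D_t .$$

To interpret the normalization, draw $\theta_0\sim\mathcal N(\theta^*,\mathbf I)$ around a minimizer $\theta^*$, as in [1]. Then $\|\theta^\dagger-\theta_0\|^2\approx R$ and $\|\theta^*-\theta_0\|^2\approx d$. Thus $\mathcal D\gg1$ means that the method ends much farther from $\theta^*$ than it began.

One might expect the later stages, which can use all $d$ directions, to repair the errors of the earlier ones. We show that they cannot. Near rank $R$, reducing the loss requires a long excursion. Once the rank is well above $R$, too little loss remains to drive the iterate back. Consequently, the more slowly the subspace grows, the farther away the method ends.

**Related work.** For least squares on a *fixed* random set of features, the error peaks when the number of features equals the number of equations. This "double descent" was computed in [3], [4], the corresponding training dynamics in [5], and a version with a warm start in [6]. The peak is interpreted as a dynamical phase transition in [7]. These works do not follow an iterate across the peak. Our bounds do, and they also cover non-quadratic objectives. Costs of warm starting have been observed empirically in [8].

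Dynamical mean-field theory [9] describes first-order methods on random data through implicit equations. Our queueing formula is explicit, which allows us to take the slow-growth limit. It rests on the Fock space model of free probability [10], [11] and on a freeness argument of the type used by Shlyakhtenko [12]. The cube-root scale is known from Newell's work on queues passing through saturation [13]. It is analogous to Kibble–Zurek freezing at a phase transition [14]. To our knowledge, its appearance in nested subspace methods is new.

## II. AdaLRGD with a General Rank Schedule

Algorithm 1 states AdaLRGD with a single iteration counter. Iteration $t$ costs $r_t$ directional derivatives.

**Algorithm 1** AdaLRGD with rank schedule $(r_t)$

> **Require:** $\theta_0$, stepsize $\eta$, orthonormal $\mathbf U=[\mathbf u_1\cdots\mathbf u_d]$, ranks $1\le r_0\le r_1\le\cdots\le d$
>
> **for** $t=0,1,\dots$ **do** $\ \theta_{t+1}=\theta_t-\eta\sum_{i=1}^{r_t}\partial_{\mathbf u_i}f(\theta_t)\,\mathbf u_i$

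### A. The parameters that govern the drift

*1) Schedule:* We allow any nondecreasing schedule whose final value exceeds $R$. The schedule in [1] spends $T_s$ iterations at rank $d_s=2^s$. We count the iterations near rank $R$ by

$$N_k:=\#\{t:|r_t-R|\le k\}.$$

*2) Matrix $\mathbf U$:* The practical method in [1] takes the leading columns from the mean outer product of $m$ gradients. These columns lie in the row space of $A$. If they span it, AdaLRGD returns $\theta^\dagger$. We study the case in which they do not.

Accordingly, fix any orthonormal $\mathbf u_1,\dots,\mathbf u_m$ in the row space, with $0\le m\le 3R/4$, and complete them to an orthonormal basis uniformly at random. Let $\alpha$ be the fraction of $\|\theta^\dagger-\theta_0\|^2$ that is orthogonal to the first $m$ columns. A fully random basis has $m=0$ and $\alpha=1$. If $\theta_0\sim\mathcal N(\theta^*,\mathbf I)$ is drawn after the $m$ columns are fixed, then $\alpha$ concentrates around $1-m/R\ge1/4$.

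## III. Main Results

Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

**Theorem 1.** *Run Algorithm 1 with $\eta=1/L$, and fix an integer $1\le k\le R/8$. With probability at least $1-Ce^{-ck}$ over $\mathbf U$, the following hold for all schedules simultaneously.*

*(i) If $N_k\le Rd/k^2$, then $\mathcal D_t\le C\kappa R/k$ for all $t$.*

*(ii) Suppose that $k\le c\alpha R/\kappa^2$. Once at least $Rd/k^2$ iterations have been made at ranks in $[R-k,R+k]$, every later iterate satisfies $\mathcal D_t\ge c\alpha^2R/(\kappa^2k)$.*

Because the theorem is uniform over schedules, it covers rules that end a stage by monitoring the loss. For a deterministic schedule, define

$$k^*:=\min\{k\ge1:\ k^2N_k\ge Rd\}.$$

If $2\le k^*\le c\alpha R/\kappa^2$, we can apply (i) at $k^*-1$ and (ii) at $k^*$. With probability at least $1-Ce^{-ck^*}$, this gives

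$$\frac{c\alpha^2}{\kappa^2}\cdot\frac R{k^*}\ \le\ \mathcal D\ \le\ C\kappa\cdot\frac R{k^*}.\tag{1}$$

For larger $k^*$, part (i) bounds the drift in terms of $\kappa$ and $\alpha$ alone. We have not optimized the dependence on these two parameters.

**Corollary 1.** *Let constants depend on $\kappa$ and $\alpha>0$. Each of (i)–(iii) holds with probability at least $1-Ce^{-cR/H}$, provided that $H\ge C$.*

*(i) Doubling. If stage $s$ has $|d_s-R|\le R/8$, then*
$$\mathcal D\asymp H:=\min\big\{R/|d_s-R|,\ (T_sR/d)^{1/2}\big\}.$$

*(ii) Linear growth. If $r_t=\min\{d,\lceil d(t+1)/T\rceil\}$, then*
$$\mathcal D\asymp H:=(TR^2/d^2)^{1/3}.$$

*(iii) Any deterministic schedule. Suppose that $T'$ iterations are made at ranks in $[n,2n]$, for an integer $n\le d/8$. Then there is $R\in[n,2n]$ such that every objective of rank $R$ as above has $\mathcal D\ge cH$, where $H:=(T'n/d)^{1/3}$.*

*(iv) Doubling with a random offset. Use stage ranks $d_s=\min\{d,\lceil2^{s+\omega}\rceil\}$, with $\omega$ uniform on $[0,1]$. For $0<\delta\le1/8$ and any stage lengths, $\sup_t\mathcal D_t\le C/\delta$ with probability at least $1-C\delta-Ce^{-c\delta R}$.*

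Linear growth has $T'\approx Tn/d$, so (ii) attains the lower bound (iii). The cube root is therefore the minimax rate among deterministic schedules when $R$ is unknown. By (iv), a single random number removes the dependence on the running time.

### A. Solvable example: convex quadratic

Let $f(\theta)=\frac12\|Z(\theta-\theta^*)\|^2$, where $Z\in\mathbb R^{R\times d}$ has independent $\mathcal N(0,1/R)$ entries. Draw $\theta_0\sim\mathcal N(\theta^*,\mathbf I)$ independently, and fix any basis $\mathbf U$. This is noiseless regression with $R$ samples, and $\|\theta-\theta^*\|^2$ is proportional to the test error.

We let $R\to\infty$ with $d/R\to\Gamma>1$ and $r_t/R\to\gamma_t>0$. The schedule is constant from a fixed time $T$ on, with $\gamma_T>1$. The stepsize is fixed in $(0,(1+\sqrt\Gamma)^{-2}]$, whose right endpoint is the limit of $1/L$.

Consider a stack that initially holds one label, uniform on $[0,\Gamma]$. At step $t$, draw an independent $\xi_t\in\{-1,0,1\}$ and proceed as follows.

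- With probability $\eta\gamma_t$, $\xi_t=1$, and a fresh label uniform on $[0,\gamma_t]$ is pushed.
- With probability $\eta$, $\xi_t=-1$, and the top label is popped if it is at most $\gamma_t$.
- Otherwise, nothing happens.

An empty stack stays empty. Since $\gamma_T>1$, the stack either empties or grows to infinity, so it has a limit at $t=\infty$.

Run two stacks that share their initial label and are otherwise independent. At time $t$, let $K_t$ be the smaller of their heights. Let $a_i$ and $a_i'$ be the steps at which their labels at height $i+1$ were pushed.

**Theorem 2.** *For each $t\in\{0,1,\dots,\infty\}$, in probability,*

$$\frac{\|\theta_t-\theta^*\|^2}{d}\ \longrightarrow\ \mathcal E_t:=\mathbb E\sum_{0\le k<K_t}\ \prod_{i=1}^k\frac1{\max\{\gamma_{a_i},\gamma_{a_i'}\}}.\tag{2}$$

**Example 1.** Take $\gamma_t\equiv\gamma>1$. An initial label above $\gamma$ is never popped. Otherwise, each stack survives with probability $1-1/\gamma$. Hence

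$$\mathcal E_\infty=\Big(1-\frac\gamma\Gamma\Big)\frac{\gamma}{\gamma-1}+\frac{\gamma-1}\Gamma .$$

This is the limit of the noiseless overparameterized formula in [3, Corollary 1]. For GD, where $\gamma=\Gamma$, it equals $1-1/\Gamma$.

For linear growth, the answer involves Brownian motion with parabolic drift [15]. Let $X(v)=\sqrt2\,W(v)+v^2/2$, where $W$ is a two-sided standard Brownian motion. Set $\sigma(x)=\sup\{v:X(v)\le\min X+x\}$, and let $\sigma'$ be an independent copy of $\sigma$.

**Theorem 3.** *Let $\gamma_t=\Gamma\min\{1,(t+1)/T\}$. As $T\to\infty$ with $\Gamma$ and $\eta$ fixed,*

$$\mathcal E_\infty\sim c_*\Big(1-\frac1\Gamma\Big)\Big(\frac{\eta T}{\Gamma}\Big)^{1/3},$$

*where $c_*\in(0,\infty)$ is the universal constant*

$$c_*=\mathbb E\int_0^\infty\exp\Big(-\int_0^x\max\{\sigma(y),\sigma'(y)\}\,dy\Big)dx.\tag{3}$$

## IV. Implications

**Linear regression:** In Theorem 3, AdaLRGD and GD both end with all $d$ directions active and zero training loss. Their test errors nevertheless differ by the unbounded factor $c_*(\eta T/\Gamma)^{1/3}$.

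**Oracle complexity:** A small ridge term makes the objective strongly convex, as assumed in [1]. The drift must then be undone, and this takes time.

**Proposition 1.** *In the setup of Section I, fix a basis and a schedule that reaches rank $d$. Suppose that $\Lambda:=(d\mathcal D/R-1)\|\theta^\dagger-\theta_0\|^2$ is positive. Run both methods on $f_\lambda(\theta)=f(\theta)+\frac\lambda2\|\theta-\theta_0\|^2$ with stepsize $1/(L+\lambda)$ and target accuracy $\epsilon=\lambda\Lambda/8$. As $\lambda\to0$, GD needs $\mathcal O(d\kappa\ln(1/\lambda))$ directional derivatives, whereas AdaLRGD needs $\Omega(dL/\lambda)$.*

This is consistent with [1], which compares upper bounds that both contain the full condition number $1+L/\lambda$. Theorem 1 estimates $\Lambda$, and hence the accuracy at which this slowdown occurs.

## V. Proof of Main Results

### A. Proof of Theorem 1

Rescale so that $L=1$ and $\|\theta^\dagger-\theta_0\|=1$. Put $x_t=\mathbf U^\top(\theta_t-\theta_0)$, $O=A\mathbf U$, $b=A(\theta^\dagger-\theta_0)$, and $F(x)=f(\theta_0+\mathbf Ux)-\min f$. Then $\|b\|=1$, $\mathcal D_t=(R/d)\|x_t\|^2$, and

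$$\tfrac1{2\kappa}\|Ox-b\|^2\le F(x)\le\tfrac12\|Ox-b\|^2.\tag{4}$$

Let $V_r$ be the span of the first $r$ coordinates, and let $P_r$ project onto it. The iteration is $x_{t+1}=x_t-P_{r_t}\nabla F(x_t)$. Since the schedule is nondecreasing, $x_t\in V_{r_t}$. Smoothness gives

$$\|x_{t+1}-x_t\|^2\le2F(x_t)-2F(x_{t+1}).\tag{5}$$

For $z\in V_{r_t}$, strong convexity of $g$ gives

$$\langle P_{r_t}\nabla F(x_t),x_t-z\rangle\ge F(x_t)-F(z)+\tfrac1{2\kappa}\|O(x_t-z)\|^2.$$

Expanding the square and using (5), we obtain

$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\tfrac1\kappa\|O(x_t-z)\|^2+2F(z)-2F(x_{t+1}).\tag{6}$$

Randomness enters only through the following lemma.

**Lemma 1.** *Let $1\le j\le R/8$ be an integer and $\beta_j=j^2/(Rd)$. With probability at least $1-Ce^{-cj}$:*

*(a) $\|Ox\|^2\ge c\beta_j\|x\|^2$ on $V_{R-j}$, and $\|P_{R+j}O^\top w\|^2\ge c\beta_j\|w\|^2$ on $\mathbb R^R$;*

*(b) some $z_j\in V_{R-j}$ satisfies $\|Oz_j-b\|^2\le Cj/R$;*

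*(c) some unit vector $w$ satisfies $\langle w,b\rangle^2\ge c\alpha j/R$ and $\|P_{R+j}O^\top w\|^2\le C\beta_j$.*

Apply the lemma at $j=k,2k,4k,\dots,J$, where $R/16<J\le R/8$. The failure probabilities sum to at most $Ce^{-ck}$. Set $z_{2J}=0$, which also satisfies the bound in (b).

Since $z_j-z_{2j}\in V_{R-j}$, parts (a) and (b) give $\|z_j-z_{2j}\|^2\le Cd/j$. Summing a geometric series yields $\|z_j\|^2\le Cd/j$. By the second half of (a), there is also $z'\in V_{R+k}$ with $Oz'=b$ and $\|z'-z_k\|^2\le Cd/k$.

**Ranks below $R-k$.** Let phase $j$ consist of the iterations with $R-2j\le r_t<R-j$. Phase $J$ also includes all smaller ranks. During phase $j$, inequality (6) and part (a) give

$$\|x_{t+1}-z_{2j}\|^2\le(1-c\beta_j/\kappa)\|x_t-z_{2j}\|^2+Cj/R.$$

Thus $\|x_t-z_{2j}\|^2$ never exceeds the larger of $C\kappa d/j$ and its value at the start of the phase. It follows that $\|x_t\|$ grows by at most $C\sqrt{\kappa d/j}$ during the phase. Summing over phases, we get $\|x_t\|^2\le C\kappa d/k$ for all $t\le t_0:=\min\{t:r_t\ge R-k\}$.

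**Ranks from $R-k$ on.** Sum (6) with $z=z_k$, and use the monotonicity of $F(x_t)$. For $t\ge t_0$,

$$\|x_t-z_k\|^2+2(t-t_0)F(x_t)\le C\kappa d/k+C(t-t_0)k/R.\tag{7}$$

If $N_k\le Rd/k^2$, then (7) gives $\|x_t\|^2\le C\kappa d/k$ up to time $t_0+N_k$. From then on $r_t>R+k$, and (6) shows that $\|x_t-z'\|$ is nonincreasing. This proves (i).

**The excursion.** Assume now that $N_k\ge Rd/k^2$, and let $t_1=t_0+\lceil Rd/k^2\rceil$. By (7),

$$F(x_t)\le C_1\kappa k/R\qquad\text{for all }t\ge t_1.\tag{8}$$

Take $j=\lceil C_2\kappa^2k/\alpha\rceil$, where $C_2\ge1$ is a large absolute constant. The hypothesis on $k$ ensures that $j\le R/8$, and we apply Lemma 1 at this $j$ as well. Let $t_2=\inf\{t:r_t>R+j\}$, so that $t_1\le t_2\le\infty$.

For $t_1\le t\le t_2$, we have $x_t\in V_{R+j}$. Part (c), together with (4) and (8), gives

$$\sqrt{C\beta_j}\,\|x_t\|\ge|\langle w,Ox_t\rangle|\ge\sqrt{c\alpha j/R}-\sqrt{2C_1\kappa^2k/R}\ge\tfrac12\sqrt{c\alpha j/R}$$

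when $C_2$ is large. Therefore $\|x_t\|^2\ge c_1\alpha d/j$, where $c_1$ does not depend on $C_2$.

**No return.** For $t\ge t_2$, part (a) and the inequality $\|\nabla g\|^2\ge(2/\kappa)(g-\min g)$ yield $\|x_{t+1}-x_t\|^2\ge\nu F(x_t)$, with $\nu=c\beta_j/\kappa$. If $F(x_t)=0$, the iterate no longer moves. Otherwise, (5) gives

$$\|x_{t+1}-x_t\|\le\frac{2F(x_t)-2F(x_{t+1})}{\sqrt{\nu F(x_t)}}\le\frac4{\sqrt\nu}\Big(\sqrt{F(x_t)}-\sqrt{F(x_{t+1})}\Big).$$

Telescoping and using (8),

$$\|x_t-x_{t_2}\|^2\le\frac{16F(x_{t_2})}\nu\le\frac{C\kappa^2kd}{j^2}\le\frac C{C_2}\cdot\frac{\alpha d}j .$$

Choose $C_2$ so that $C/C_2\le c_1/4$. Then $\|x_t\|^2\ge c_1\alpha d/(4j)$ for every $t\ge t_1$, which proves (ii). ∎

### B. Proof of Lemma 1

We use four known estimates. The matrices in the first three have independent standard Gaussian entries.

1. If $p\ge4n$, the singular values of an $n\times p$ matrix lie in $[\sqrt p/4,2\sqrt p]$, except with probability $2e^{-cp}$ [16].
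2. If $N\ge l$, the least singular value of an $N\times l$ matrix exceeds $\varepsilon(\sqrt N-\sqrt{l-1})$, except with probability $(C\varepsilon)^{N-l+1}+e^{-cN}$ [17].
3. The $l$th smallest singular value of an $N\times N$ matrix is at most $Cl/\sqrt N$, except with probability $e^{-cl}$ ([18, Theorem 1.6]; the Gaussian case goes back to Szarek).
4. The projection of a fixed unit vector of $\mathbb R^n$ on a uniform $l$-dimensional subspace has squared length in $[l/(2n),2l/n]$, except with probability $2e^{-cl}$ [16].

Choose an orthonormal basis of $\mathbb R^R$ that begins with $A\mathbf u_1,\dots,A\mathbf u_m$. In this basis, $O=\operatorname{diag}(\mathbf I_m,O')$, where $O'$ is a uniform $n\times p$ matrix with orthonormal rows, $n=R-m$, and $p=d-m$. We have $n\asymp R$, $p\asymp d$, $p\ge4n$, and $j\le n/2$. The last $n$ coordinates of $b$ form a vector $b'$ with $\|b'\|^2=\alpha$.

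Write $O'=(GG^\top)^{-1/2}G$ with $G$ Gaussian, and let a subscript $r$ select the first $r$ columns. By estimate 1, corresponding singular values of $O_r'$ and $G_r/\sqrt d$ agree up to absolute factors. Estimate 2, applied to $G_{n-j}$ and $G_{n+j}^\top$, then proves (a).

The orthogonal complement of the range of $O'_{n-j}$ is a uniform $j$-dimensional subspace. Estimate 4 therefore proves (b).

For (c), append $j$ independent Gaussian rows to $G_{n+j}$ to obtain a square matrix $\tilde G$. By estimate 3, $\|\tilde G^\top v\|\le Cj\|v\|/\sqrt n$ on a subspace of dimension $2j$. This subspace meets $\mathbb R^n\times\{0\}$ in dimension at least $j$. Hence the eigenvectors of $O'_{n+j}O_{n+j}'^\top$ with eigenvalue at most $C\beta_j$ span a space $\mathcal W$ of dimension at least $j$.

The law of $O'$ is invariant under left rotations, so $\mathcal W$ is uniform given its dimension. By estimate 4, the normalized projection of $b'$ on $\mathcal W$ satisfies (c). If $\alpha=0$, any unit vector of $\mathcal W$ does. ∎

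### C. Proof of Corollary 1

We may assume that $R/H$ is large in (i)–(iii), and that $\delta R$ is large in (iv). Otherwise the probability bounds are vacuous.

(i) For $k\le R/8$, we have $N_k=T_s$ if $k\ge|d_s-R|$, and $N_k=0$ otherwise. Thus $k^*=\lceil R/H\rceil$, and (1) applies.

(ii) For $k\le R/8$, the count $N_k$ is within $1$ of $(2k+1)T/d$, and $k^2\le Rd/2$. Thus $k^*\asymp(Rd^2/T)^{1/3}=R/H$.

(iii) Let $k=\lceil4^{1/3}n/H\rceil$. At most $2n/k$ windows of radius $k$, centered at integers of $[n,2n]$, cover that interval. One of their centers $R$ has $N_k\ge T'k/(2n)\ge Rd/k^2$. Apply Theorem 1(ii).

(iv) Let $k=\lfloor\delta R\rfloor$. We have $N_k=0$ unless $\omega$ lies, modulo $1$, in $(\log_2(R-k-1),\log_2(R+k)]$. This interval has length at most $C\delta$. Apply Theorem 1(i). ∎

### D. Proof of Theorem 2

By rotation invariance, we may take $\mathbf U=\mathbf I$. Let $Q=Z^\top Z$ and $e_t=\theta_t-\theta^*$. Then $e_t=M_te_0$, where

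$$M_t=(\mathbf I-\eta P_{r_{t-1}}Q)\cdots(\mathbf I-\eta P_{r_0}Q).$$

Given $Z$, the variable $\|e_t\|^2/d$ has mean $\operatorname{tr}(M_t^\top M_t)/d$ and variance at most $2\|M_t\|^4/d$. Since $\|Q\|$ is bounded in probability, it suffices for finite $t$ to find the limit of the trace.

We use asymptotic freeness of Wishart and deterministic matrices [10], [11]. It states that normalized traces of polynomials in $Q$ and the $P_{r_s}$ converge in probability. In the limit, $Q$ has the Marchenko–Pastur law with mean $1$ and ratio $\Gamma$, and is free from the projections.

**An operator model.** Let $\mathcal H=\bigoplus_{k\ge1}L^2([0,\Gamma]^k)$, viewed as a space of functions on nonempty words. Write $wy$ for the word $w$ followed by the letter $y$. Define

$$(\ell\phi)(wy)=\phi(w),\qquad(\ell^*\phi)(w)=\int_0^\Gamma\phi(wy)\,dy,$$

where every function is taken to vanish on the empty word. Let $\phi_*$ equal $\Gamma^{-1/2}$ on words of length one and zero elsewhere. The mean of an operator $B$ is $\langle\phi_*,B\phi_*\rangle$.

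A bounded function $\chi$ on $[0,\Gamma]$ acts by multiplication by its value at the last letter. Then

$$\ell^*\chi\ell=\Big(\int_0^\Gamma\chi\Big)\mathbf I,\qquad\ell^*\chi\phi_*=0.\tag{9}$$

Set $p_t=\mathbf 1_{[0,\gamma_t]}$ and $q=(1-\ell)(1-\ell^*)$. The $p_t$ are nested projections with means $\gamma_t/\Gamma$, as required. On the orthonormal vectors $\Gamma^{-k/2}\ell^k\phi_*$, the operator $q$ is tridiagonal. Its diagonal is $(1,1+\Gamma,1+\Gamma,\dots)$, and its off-diagonal entries are $-\sqrt\Gamma$. Up to immaterial signs, this is the Jacobi matrix of the required Marchenko–Pastur law.

It remains to check freeness. By (9), a polynomial in $q$ with mean zero is a combination of monomials $\ell^i\ell^{*j}$ with $(i,j)\ne(0,0)$. Consider $\chi_0B_1\chi_1\cdots B_n\chi_n\phi_*$, where the $B_h$ are such monomials and $\chi_1,\dots,\chi_{n-1}$ have mean zero. Reading from the right, (9) shows that this vector vanishes unless every $B_h$ has $j=0$. In that case it is supported on words of length at least two. In both cases it is orthogonal to $\phi_*$, which proves freeness. Consequently,

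$$\|e_t\|^2/d\to\|(1-\eta p_{t-1}q)\cdots(1-\eta p_0q)\phi_*\|^2.\tag{10}$$

**The stack.** Let $\phi_t(w)$ be the probability density that the stack, read from the bottom, begins with $w$. Then $\psi_t=(1-\ell^*)\phi_t$ is the density that it equals $w$. The prefix $wy$ is created only by a push onto the stack $w$, and destroyed only by a pop from the stack $wy$. Hence

$$\phi_{t+1}(wy)-\phi_t(wy)=\eta\,\mathbf 1\{y\le\gamma_t\}\big(\psi_t(w)-\psi_t(wy)\big).$$

This says that $\phi_{t+1}=(1-\eta p_tq)\phi_t$. Since $\phi_0=\Gamma^{-1/2}\phi_*$, the limit in (10) is $\Gamma\|\phi_t\|^2$.

Because $\gamma_t$ is nondecreasing, a pushed label never blocks a pop. The height and the times $a_i$ therefore depend only on $(\xi_s)$ and the initial label $y_0$. It follows that

$$\phi_t(y_0y_1\cdots y_k)=\frac1\Gamma\,\mathbb E\Big[\mathbf 1\{\text{height}>k\}\prod_{i=1}^k\frac{\mathbf 1\{y_i\le\gamma_{a_i}\}}{\gamma_{a_i}}\ \Big|\ y_0\Big].$$

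Write the square of this expression using two conditionally independent copies. Integrating over $y_i$ produces the factor $1/\max\{\gamma_{a_i},\gamma_{a_i'}\}$. Integrating over $y_0$ and summing over $k$ gives (2).

**The case $t=\infty$.** For $t\ge T$, we have $Ze_{t+1}=(\mathbf I-\eta ZP_{r_T}Z^\top)Ze_t$. The spectrum of $ZP_{r_T}Z^\top$ lies asymptotically in $[(\sqrt{\gamma_T}-1)^2,(\sqrt{\gamma_T}+1)^2]$ [16]. So, with probability tending to one, $\|e_{t+1}-e_t\|\le C'\varrho^t\sqrt d$ for all $t\ge T$, where $C'$ and $\varrho<1$ do not depend on $d$. The limits in $t$ and $d$ therefore commute.

The argument for (10), applied to $e_{t+1}-e_t$, now shows that $\phi_t$ is Cauchy in $\mathcal H$. Each position of the stack stabilizes almost surely, so the limit of $\phi_t$ is the prefix density of the limiting stack. The preceding computation applies to this density unchanged. ∎

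### E. Proof of Theorem 3

Put $\delta=(\Gamma/(\eta T))^{1/3}$, so that $\gamma_t=\min\{\Gamma,\eta\delta^3(t+1)\}$. Let $t_c$ be the first $t$ with $\gamma_t\ge1$, and let $S_t=\sum_{s<t}\xi_s$. For $z>0$,

$$\mathbb Ez^{\xi_t}=1+\eta(z-1)(\gamma_t-1/z).\tag{11}$$

We first consider modified stacks whose initial label is never popped. The number of labels above it is $h_t=S_t-\min_{s\le t}S_s$. In the limiting stack, $a_i$ is the last $t$ with $S_t=\min S+i-1$. Let

$$\Xi=\sum_{k\ge0}\prod_{i=1}^k\frac1{\max\{\gamma_{a_i},\gamma_{a_i'}\}}.$$

An original stack agrees with its modification unless it empties. Hence $\mathcal E_\infty=\mathbb E[\Xi\,\mathbf 1\{K_\infty=\infty\}]$.

**Lemma 2.** *For all sufficiently small $\delta$, we have $\mathbb E(\delta\Xi)^{4/3}\le C$.*

**Scaling limit.** Set $X_\delta(v)=\delta(S_t-S_{t_c})$ at $v=\eta\delta^2(t-t_c)$, and interpolate linearly. For bounded $v$, we have $\gamma_t=1+\delta v+O(\delta^3)$. Each $\xi_t$ then has mean $\eta\delta v+O(\delta^3)$ and variance $2\eta+O(\delta)$. By the functional central limit theorem, $X_\delta$ converges in law to $X$, locally uniformly.

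To control large $|v|$, fix $v_0>0$. Apply (11) forward from $v_0$ with $z=(1+\delta v_0/2)^{-1}$, and backward from $-v_0$ with $z=1+\delta v_0/2$. For small $\delta$, both products of the $z^{\xi_t}$ are supermartingales. By the maximal inequality, the probability that $X_\delta$ falls by more than $1$ as we move outward from either point is at most $e^{-v_0/2}+o(1)$. Since $X(\pm v_0)\sim\mathcal N(v_0^2/2,2v_0)$, every $x$ satisfies

$$\lim_{v_0\to\infty}\limsup_{\delta\to0}\ \mathbb P\Big(\inf_{|v|\ge v_0}X_\delta(v)\le x\Big)=0.\tag{12}$$

Use the Skorokhod representation for both copies, and put $\sigma_\delta(x)=\eta\delta^2(a_{\lceil x/\delta\rceil}-t_c)$. Suppose that $X_\delta$ and $X$ differ by at most $\varepsilon$ on $[-v_0,v_0]$ and both exceed $x+1$ outside it. If $\delta<\varepsilon<\min\{x,1\}/3$, then

$$\sigma(x-3\varepsilon)\le\sigma_\delta(x)\le\sigma(x+3\varepsilon).$$

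By (12), $\sigma_\delta$ is also bounded in probability on bounded intervals. Since $\sigma$ is monotone, it follows that $\sigma_\delta\to\sigma$ in $L^1$ on bounded intervals, in probability. Thus the term of $\Xi$ with $k=\lfloor x/\delta\rfloor$ converges in probability to the integrand of (3), locally uniformly in $x$.

Once $\sigma_\delta(x)\ge1$, successive terms have ratio at most $1/(1+\delta)$. So $\delta$ times the remaining sum is at most the term at $x$. The limit of that term tends to zero as $x\to\infty$, because $\sigma(x)\to\infty$. We conclude that $\delta\Xi$ converges in law to the random integral in (3). By Lemma 2, $\mathbb E[\delta\Xi]\to c_*\in(0,\infty)$.

**Survival.** The initial label $y_0$ is popped exactly when $S$ reaches a new strict minimum in a step with $\gamma_t\ge y_0$. By (12), the last step that reaches a new minimum exists with probability tending to one, and its $\gamma_t$ tends to $1$ in probability. Hence

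$$\mathbf 1\{K_\infty=\infty\}-\mathbf 1\{y_0>1\}\to0\quad\text{in probability}.$$

The label $y_0$ is independent of $\Xi$, and $\delta\Xi$ is uniformly integrable. Therefore $\delta\mathcal E_\infty\to(1-1/\Gamma)c_*$. ∎

### F. Proof of Lemma 2

Let $Y_k=\prod_{i\le k}\gamma_{a_i}^{-1}$ and $\Sigma=\sum_{k\ge0}Y_k$. Since a maximum dominates a geometric mean, Cauchy–Schwarz gives $\Xi\le\sqrt{\Sigma\Sigma'}$. By independence, it suffices to bound $\mathbb E(\delta\Sigma)^{2/3}$. Define

$$Y=\max_{0\le a\le t_c}\ \prod_{t=a}^{t_c-1}\gamma_t^{-\xi_t}.$$

By (11), each factor has mean one. The maximal inequality, applied backward in time, gives $\mathbb P(Y\ge y)\le1/y$. Hence $\mathbb EY^{4/5}\le5$.

We claim that $\prod_{i:a_i<t_c}\gamma_{a_i}^{-1}\le Y$. This is clear if $a_1\ge t_c$. Otherwise, take $a=a_1$ in the definition of $Y$. Every pop after $a_1$ removes a label pushed after $a_1$. Each such matched pair contributes a factor of at least one, because $\gamma_t$ is nondecreasing. The unmatched pushes before $t_c$ each contribute $1/\gamma_t>1$, and they include all $a_i<t_c$. This proves the claim.

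Let $t_+$ be the first $t$ with $\gamma_t\ge1+\delta$. At most $h_{t_+}$ of the $a_i$ precede $t_+$. So $Y_k\le Y(1+\delta)^{-(k-h_{t_+})_+}$, and

$$\delta\Sigma\le Y(\delta h_{t_+}+2).$$

Now take $z=1+\delta$ in (11). For $t<t_+$, we have $\mathbb Ez^{\xi_t}\le1$ unless $\gamma_t>1-\delta$. There are at most $2/(\eta\delta^2)+1$ exceptions, and each has $\mathbb Ez^{\xi_t}\le1+2\eta\delta^2$. Since $h_{t_+}=\max_{a\le t_+}\sum_{t=a}^{t_+-1}\xi_t$, the maximal inequality gives $\mathbb P(h_{t_+}\ge k)\le e^5(1+\delta)^{-k}$. Finally, Hölder's inequality yields

$$\mathbb E(\delta\Sigma)^{2/3}\le\big(\mathbb EY^{4/5}\big)^{5/6}\big(\mathbb E(\delta h_{t_+}+2)^4\big)^{1/6}\le C.\qquad∎$$

### G. Proof of Proposition 1

GD stays in $\theta_0+\operatorname{range}(A^\top)$, where $f_\lambda$ attains its minimum and has condition number at most $\kappa$. This gives the first bound.

Let $\Pi$ project onto $\ker A$. Then

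$$f_\lambda(\theta)-\min f_\lambda\ge\tfrac\lambda2\|\Pi(\theta-\theta_0)\|^2.\tag{13}$$

Suppose the schedule reaches rank $d$ at time $T$. In the run with $\lambda=0$, full gradient steps preserve $\Pi\theta$, so $\|\Pi(\theta_T-\theta_0)\|^2=\Lambda$. In that run, each iterate up to time $T$ either has positive suboptimality or already equals the limit. The regularized iterates up to time $T$ converge to these as $\lambda\to0$. By continuity in the first case and (13) in the second, none of them is $\epsilon$-optimal for small $\lambda$.

After time $T$, each iteration costs $d$ directional derivatives and multiplies $\Pi(\theta-\theta_0)$ by $L/(L+\lambda)$. By (13), the norm of this vector must shrink by a factor of $2-o(1)$. This takes $\Omega(L/\lambda)$ iterations. ∎
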